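# Stepsize strategies that make PDIP superlinear on degenerate analytic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a primal-dual interior point (PDIP) method can attain R-superlinear convergence on degenerate problems through its stepsizes and barrier parameters alone. The direction is the ordinary Newton direction, with exact second derivatives and exact arithmetic. An explicit *cycle* of stepsizes makes the iteration reproduce a high order extrapolation of the central path. This has three consequences. First, one schedule, independent of the problem and its dimension, converges R-superlinearly on every real analytic program, convex or not, when started close enough to a central path at a small enough barrier parameter. The path must have bounded primal variables and nonsingular Newton matrices. At its limit no constraint qualification, strict complementarity or second order condition is needed. Second, on convex analytic programs with a Slater point, independent linear equalities and a bounded feasible set, switching between cycles and an Armijo search converges globally with R-order greater than one. Third, on strictly feasible semidefinite programs of order $n$, started near the central path, a similar rule reduces the barrier parameter by a factor $\epsilon$ using $C(n)\log(2+\log(1/\epsilon))$ Newton systems. The constant is very large but independent of the data. The stepsizes are unbounded, and for the first result they have to be.

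**Keywords:** Nonlinear programming, PDIP, degeneracy, superlinear convergence, stepsize schedules, switching rules, semidefinite programming

## 1 Introduction

Our subject is the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\ge 0, \tag{NLP}$$

with $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$. Its *Lagrangian* is $\mathcal L(w)=f(x)-\langle y,h(x)\rangle-\langle z,x\rangle$, where $w=(x,y,z)$. A line search PDIP method picks a barrier parameter $\rho$, computes the Newton direction $\delta w(w;\rho)$ of the perturbed KKT conditions, and moves to $w+\alpha\,\delta w(w;\rho)$. By a *stepsize strategy* we mean a rule for the two numbers $\rho$ and $\alpha$.

Such rules are usually designed to preserve a rate that Newton's method already has. Tzallas-Regas and Rustem [25] switch among three merit functions with the aim of having $\alpha=1$ accepted near a solution. Unit steps give superlinear convergence under linear independence, strict complementarity and second order sufficiency [9, 27]. Dependent constraints can sometimes be tolerated [20]. Without strict complementarity, however, a broad class of Newton interior point methods converges at best linearly [10, 18].

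The known remedies change the direction. For linear complementarity problems one can estimate the optimal partition [16] or use higher derivatives [24]. Basu and Mohammad-Nezhad [3, 4] show that central paths become analytic after a power reparametrization. The closest result to ours is that of Mohammad-Nezhad, Sampourmahani and Terlaky [17]. They build a higher order predictor on such a reparametrization, and obtain superlinear convergence for semidefinite programs without strict complementarity.

We prove that the direction need not be changed. With analytic data, a stepsize strategy can create superlinear convergence however degenerate the limit of the central path is (Theorems 2 and 3). For semidefinite programs of a given order, the resulting iteration bound is uniform in the data (Theorem 4).

The mechanism is as follows. Near a central path $w(\cdot)$ the Newton direction is almost $w(\rho)-w$, so a step almost forms the affine combination $(1-\alpha)w+\alpha w(\rho)$. Several steps can therefore assemble an extrapolation formula. The difficulty is that the error of each step is magnified by all later stepsizes. We overcome it by spacing the barrier parameters on widely separated scales (Theorem 1).

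Extrapolation of barrier trajectories goes back to Fiacco and McCormick [11], and extrapolation in a fractional power of the parameter is the basis of homotopy endgames [19, 14]. Long steps accelerate Newton's method at singularities of special structure [12, 15], and fixed schedules of long steps accelerate gradient descent [2]. We know of no earlier realization of extrapolation of arbitrary order by Newton stepsizes. Our results concern what stepsizes can achieve in principle: the constants rule out direct use in ordinary floating point arithmetic.

**Remark 1.1 (Notation)** *Superscript $(k)$ marks iterates, $e$ is the vector of ones, and $X,Z$ are the diagonal matrices of $x,z$. A point is* interior *if $x,z>0$. Norms are Euclidean unless stated otherwise.*

Section 2 sets out the framework. Section 3 defines the cycle and Section 4 analyzes it. Sections 5 and 6 treat global and local convergence, and Section 7 treats semidefinite programs.

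## 2 Primal-dual framework

The KKT map, its perturbation and the Newton direction are

$$F(w)=\begin{pmatrix}\nabla_x\mathcal L(w)\\ h(x)\\ XZe\end{pmatrix},\qquad F(w;\rho)=F(w)-\begin{pmatrix}0\\0\\ \rho e\end{pmatrix},\qquad \delta w(w;\rho)=-F'(w)^{-1}F(w;\rho).$$

We make two assumptions on (NLP).

**(A1)** $f$ and $h$ are real analytic on an open set containing the nonnegative orthant.

**(A2)** There is a continuous curve of interior points $w(\rho)$, $0<\rho\le\rho_0$, such that $F(w(\rho);\rho)=0$, $x(\rho)$ is bounded and $F'(w(\rho))$ is nonsingular.

The last condition says only that the Newton direction exists on the path. Nothing is assumed at $\rho=0$, and the multipliers may diverge.

We use two facts from [7, 8]. First, the sets definable from polynomials and from analytic functions restricted to compact boxes form an o-minimal structure. In particular they admit cell decompositions, and a discrete definable set is finite. Second, a definable function of $\rho>0$ is given, for small $\rho$, by a convergent Laurent series in a root of $\rho$ with finitely many negative powers.

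**Lemma 1** *Let (A1), (A2) hold. There are integers $q_0\ge1$, $i_0\ge0$ and a constant $\beta\ge1$ such that, for all small $\rho>0$:*

*(i) $w(\rho)=\sum_{i\ge-i_0}\hat w_i\,\rho^{i/q_0}$, and the series converges.*

*(ii) If $\|w-w(\rho)\|\le\rho^\beta$, then $w$ is interior, $F'(w)$ is nonsingular, and*

$$\|F(w;\rho)\|\le\rho^{-\beta}\|w-w(\rho)\|,\qquad \|w+\delta w(w;\rho)-w(\rho)\|\le\rho^{-\beta}\|w-w(\rho)\|^2 .$$

*(iii) If $\|r\|\le\rho^\beta$, there is an interior $w$ with $F(w;\rho)=r$ and $\|w-w(\rho)\|\le\rho^{-\beta}\|r\|$.*

**Proof:** Enclose $x(\rho)$ in a compact box in the orthant. Consider the pairs $(\rho,w)$ with $\rho>0$, $x$ in the box, $F(w;\rho)=0$ and $\det F'(w)\ne0$. They form a definable set, because $F$ is polynomial in $(y,z,\rho)$. Its fibres over $\rho$ are discrete, hence finite. For small $\rho$ it is therefore a finite disjoint union of graphs of continuous definable maps. By connectedness $w(\cdot)$ is one of these maps, which gives (i).

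The nonvanishing definable functions $x_i(\rho)$, $z_i(\rho)$ and $|\det F'(w(\rho))|$ are bounded below by a power of $\rho$. Hence there is $\gamma\ge1$ such that, for small $\rho$, we have $x_i(\rho),z_i(\rho)\ge2\rho^\gamma$ and $\|F'(w(\rho))^{-1}\|\le\rho^{-\gamma}$, while $\|F'\|,\|F''\|\le\rho^{-\gamma}$ on the ball of radius $\rho^\gamma$ about $w(\rho)$.

On the ball of radius $\rho^{3\gamma}$ it follows that $\|F'(w)^{-1}\|\le2\rho^{-\gamma}$, and Taylor's formula gives (ii) with $\beta=5\gamma$. If $\|r\|\le\rho^{5\gamma}$, the map $w\mapsto w-F'(w(\rho))^{-1}(F(w;\rho)-r)$ sends this ball into itself and contracts by a factor $\frac12$. Its fixed point gives (iii). □

## 3 Algorithm formulation

A cycle is specified by a barrier parameter $\mu>0$, positive integers $q,\kappa$, and a number $\vartheta$ with

$$0<\vartheta\le 1/(120\kappa). \tag{1}$$

Its purpose is to pass from $w(\mu)$ to $w(\mu^+)$, where $\mu^+=\mu\vartheta^q$. Put

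$$a=6\kappa,\qquad p=2a,\qquad \Lambda=\vartheta^{-\kappa},\qquad \eta=\Lambda^{-18}.$$

The *nodes* are $t_j=1-s_j$, where $s_0=0$ and $s_j=\eta^{3^{p-j}}$ for $1\le j\le p$. The *weights* and their partial sums are

$$\ell_j=\Big(\frac{t_j}{\vartheta}\Big)^{a}\prod_{i\ne j}\frac{t_i-\vartheta}{t_i-t_j},\qquad L_j=\ell_0+\dots+\ell_j\qquad(0\le j\le p).$$

Lagrange's formula, applied to $t^{N+a}$, gives

$$\sum_{j=0}^p\ell_jt_j^N=\vartheta^N\qquad\text{for all integers } |N|\le a. \tag{2}$$

In particular $L_p=1$.

**Algorithm 1** The cycle $(\mu,\vartheta,q,\kappa)$

1. Repeat $2p$ times: set $w:=w+\delta w(w;\mu)$.
2. For $j=1,\dots,p$: set $w:=w+\alpha_j\,\delta w(w;\mu t_j^q)$, where $\alpha_j=\ell_j/L_j$.

The cycle has $36\kappa$ steps. Its barrier parameters are nonincreasing, and none of its coefficients depends on the problem.

For (NLP) we use a fixed family of cycles. The *cycle of level $\nu$ at $\mu$* has

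$$q=\nu!,\qquad \kappa=6\nu q,\qquad \vartheta=\mu^{1/(6q)}.$$

Thus $\Lambda=\mu^{-\nu}$, $\mu^+=\mu^{7/6}$, and the length is $T_\nu=216\,\nu\cdot\nu!$. Condition (1) becomes $\mu\le\bar\mu_\nu:=(120\kappa)^{-6q}$.

## 4 Properties of the cycle

### 4.1 The stepsizes

Define $M_j=1/(s_j^j\,s_{j+1}\cdots s_p)$ for $1\le j\le p$. Also set $M_0=M_1$, $s_{p+1}=M_{p+1}=1$ and $G_j=M_js_j$.

For $1\le j\le p$ we have $M_{j+1}/M_j=(s_j/s_{j+1})^j$ and $s_j/s_{j+1}\le\eta$. It follows that

$$\frac{M_{j+1}}{M_j}\le\eta,\qquad \frac{G_{j+1}}{M_j}\le\eta,\qquad\text{and}\qquad \frac{G_{j+1}}{G_j}\le\eta\ \text{ if } j\ge2. \tag{3}$$

The spacing of the nodes was chosen to give the further bound

$$G_{j+1}^2/M_j\le\eta\qquad(1\le j\le p). \tag{4}$$

For $j=p$ the left side is $\eta^p$. For $j<p$ it equals $s_{j+1}^{j+1}/(s_{j+2}\cdots s_p)$, because $s_j=s_{j+1}^3$, and the denominator is at least $s_{j+1}^{1/2}$.

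**Lemma 2 (Size and sign of the weights)** *For $0\le j\le p$,*

$$\tfrac12\Lambda^6M_j\le(-1)^{p-j}\ell_j\le2\Lambda^6M_j .$$

*For $1\le j\le p$ we have $|L_{j-1}|\ge\frac14\Lambda^6M_j$ and $\alpha_j>1$.*

**Proof:** We have $\vartheta^{-a}=\Lambda^6$. By (1), the product $t_j^a\prod_{i\ne j}(t_i-\vartheta)$ lies between $1-5a\vartheta\ge\frac34$ and $1$. The product $\prod_{i\ne j}(s_j-s_i)$ equals $(-1)^{p-j}/M_j$ times a factor between $1-p\eta^2\ge0.9$ and $1$. This proves the first claim.

Next, $L_{j-1}+\ell_j=1-\sum_{i>j}\ell_i$. By (3), its modulus is at most $2\Lambda^6\sum_{i=j+1}^{p+1}M_i\le\frac12|\ell_j|$. Hence $|L_{j-1}|\ge\frac12|\ell_j|$, and $L_{j-1}$ has the sign opposite to $\ell_j$. Since $L_p=1$, the signs of $L_0,\dots,L_p$ alternate, and $\alpha_j=1-L_{j-1}/L_j>1$. □

### 4.2 Extrapolation by stepsizes

The next two results will also be applied to semidefinite programs. We therefore let $w(\rho)$ be any curve in an affine subspace of a finite dimensional normed space, with directions $\delta w$ parallel to that subspace. All iterates lie in the subspace.

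Write $c(t)=w(\mu t^q)$, $c_j=c(t_j)$ and $Y=\sum_j\ell_jc_j$. We need two hypotheses.

**(H1)** On $[\vartheta,1]$ we have $c(t)=\sum_{N\in\mathbb Z}b_Nt^N$, with $\|b_N\|\le\Lambda\vartheta^{5|N|}$.

**(H2)** If $t\in[\vartheta,1]$ and $\|w-c(t)\|\le1/\Lambda$, then $w$ is interior, its direction is defined, and

$$\|w+\delta w(w;\mu t^q)-c(t)\|\le\Lambda\|w-c(t)\|^2 .$$

**Lemma 3** *Under (H1),*

$$\|Y-c(\vartheta)\|\le\tfrac12\Lambda^{-5},\qquad \|Y-c_j\|\le\Lambda,\qquad \|c_i-c_j\|\le\Lambda s_i\ \text{ for } i>j .$$

**Proof:** Let $|N|>a$ and $g(t)=t^{N+a}$. The interpolation remainder formula gives

$$\Big|\sum_j\ell_jt_j^N-\vartheta^N\Big|\le\vartheta^{-a}\max_{[\vartheta,1]}\frac{|g^{(p+1)}|}{(p+1)!}.$$

The maximum is at most $2^{N+a}$ if $N>a$, and at most $2^{|N|+a}\vartheta^{-|N|-a-1}$ if $N<-a$. In both cases the right side is at most $4^{|N|}\vartheta^{-3|N|}$. Together with (2), this yields

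$$\|Y-c(\vartheta)\|\le2\Lambda\sum_{N>a}(4\vartheta^2)^N\le\tfrac12\Lambda\vartheta^a=\tfrac12\Lambda^{-5}.$$

Termwise estimates give $\|c(\vartheta)-c_j\|\le2\Lambda\sum_{N\neq0}\vartheta^{4|N|}\le\Lambda/2$, and $\|c'\|\le\Lambda$ on $[\frac12,1]$. The other two claims follow. □

**Theorem 1 (The cycle extrapolates)** *Let (1), (H1), (H2) hold, and start Algorithm 1 within $\Lambda^{-2}$ of $w(\mu)$. Then every step is taken from an interior point within $\Lambda^{-2}$ of $w(\rho)$, where $\rho$ is the barrier parameter of that step. The final point is interior and lies within $\Lambda^{-5}$ of $w(\mu^+)$.*

**Proof:** By (H2), each unit step replaces $\Lambda\|w-c_0\|$ by at most its square. Let $w_0$ be the point reached after the $2p$ unit steps, and let $r_0=w_0-c_0$. Since $p\ge12$, we have $4^p\ge18\cdot3^p$, so

$$\|r_0\|\le\Lambda^{-4^p}\le\eta^{3^p}.$$

As $M_0=\eta^{-(3^p-1)/2}$, Lemma 2 gives $\|\ell_0r_0\|\le2\Lambda^6\eta\le2\Lambda^{-9}$.

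Let $w_j$ be the point after the $j$th long step, and put $r_j=w_{j-1}+\delta w(w_{j-1};\mu t_j^q)-c_j$. The choice of $\alpha_j$ means that $L_jw_j=L_{j-1}w_{j-1}+\ell_j(c_j+r_j)$. Therefore

$$L_jw_j=\sum_{i\le j}\ell_ic_i+E_j,\qquad E_j=\sum_{i\le j}\ell_ir_i. \tag{5}$$

We prove by induction that step $j$ is defined and that

$$\|E_j\|\le(288j+2)\Lambda^{-9}. \tag{6}$$

Note that $\Lambda\ge120$ and $p\le\Lambda/10$, so the right side of (6) is at most $29\Lambda^{-8}\le\frac12\Lambda^{-5}$. The case $j=0$ has been shown.

Assume (6) for $j-1$. From (5) and $L_p=1$,

$$L_{j-1}(w_{j-1}-c_j)=(Y-c_j)+E_{j-1}-\sum_{i>j}\ell_i(c_i-c_j).$$

The first two terms on the right have total norm at most $2\Lambda\le2\Lambda^7G_{p+1}$. By Lemmas 2 and 3, the $i$th summand has norm at most $2\Lambda^7G_i$. By (3), the whole right side has norm at most $3\Lambda^7G_{j+1}$. Dividing by $|L_{j-1}|$ gives

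$$\|w_{j-1}-c_j\|\le12\Lambda\,G_{j+1}/M_j\le12\Lambda\eta\le\Lambda^{-2}.$$

So (H2) applies at $w_{j-1}$. Using (4),

$$\|\ell_jr_j\|\le2\Lambda^6M_j\cdot\Lambda\,(12\Lambda G_{j+1}/M_j)^2\le288\Lambda^9\eta=288\Lambda^{-9}.$$

This proves (6). For $j=p$, equation (5) reads $w_p=Y+E_p$. Lemma 3 now gives $\|w_p-c(\vartheta)\|\le\Lambda^{-5}$, and $w_p$ is interior by (H2). □

### 4.3 Levels

**Lemma 4** *Let (A1), (A2) hold. There are $\nu^*\ge\max\{2\beta,q_0\}$ and $\mu^*>0$ such that the cycle of level $\nu$ at $\mu$ satisfies (H1), (H2) whenever $\nu\ge\nu^*$ and $\mu\le\min\{\mu^*,\bar\mu_\nu\}$.*

**Proof:** For $\rho\in[\mu^{7/6},\mu]$ and $\nu\ge2\beta$ we have $\rho^\beta\ge\mu^\nu=1/\Lambda$. So Lemma 1(ii) gives (H2).

If $\nu\ge q_0$, then $q_0$ divides $q$. The nonzero coefficients of $c$ are then $b_N=\hat w_i\vartheta^{6N}$, where $N=iq/q_0$. Choose $C,R\ge1$ with $\|\hat w_i\|\le CR^{i/q_0}$ for $i\ge0$ and $\|\hat w_i\|\le C$ for $i<0$. Then

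$$\|b_N\|\le C(R\mu^{1/6})^{i/q_0}\vartheta^{5N}\quad(i\ge0),\qquad \|b_N\|\le C\mu^{-2i_0}\vartheta^{5|N|}\quad(i<0).$$

Thus (H1) holds once $\mu\le\min\{R^{-6},1/C\}$ and $\nu\ge2i_0+1$. □

## 5 Global convergence

In this section the problem is

$$\text{minimize } f(u)\quad\text{subject to}\quad Au=b,\quad g(u)-v=0,\quad x=(u,v)\ge0. \tag{CP}$$

We assume (A1) and the following.

**(A3)** On the orthant, $f$ is convex and the components of $g$ are concave. The matrix $A$ has full row rank. The feasible set is bounded and contains a point $\hat x>0$.

Write $h=(h_A,h_g)$, $y=(y_A,y_g)$ and $z=(z_u,z_v)$. Stationarity in $v$ is the linear equation $y_g=z_v$, and Newton steps of any length preserve it. Let $W$ be the set of interior points that satisfy it. On $W$ the Lagrangian is convex in $x$ and $\nabla h$ has full column rank, so $F'$ is nonsingular.

### 5.1 Line search procedure

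For fixed $\mu$ we use the merit function

$$\Phi(w)=\|\nabla_x\mathcal L\|^2+\|h\|^2+\sum_i\psi(x_iz_i/\mu),\qquad \psi(t)=t-1-\log t.$$

Its derivative along $\delta w(w;\mu)$ is $-\phi(w)$, where

$$\phi(w)=2\|\nabla_x\mathcal L\|^2+2\|h\|^2+\sum_i\frac{(x_iz_i-\mu)^2}{\mu x_iz_i}.$$

An *Armijo step* takes the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ for which the new point lies in $W$ and $\Phi$ falls by at least $\alpha\phi(w)/4$.

**Lemma 5** *Let (A1), (A3) hold. Then:*

*(i) From any point of $W$, Armijo steps reduce $\|F(w;\mu)\|$ below any positive tolerance in finitely many iterations.*

*(ii) $F$ is injective on $W$.*

*(iii) (A2) holds, with a bounded path in $W$.*

**Proof:** (i) Along the iteration $\Phi$ is bounded. So $\nabla_x\mathcal L$ and $h$ are bounded, and the products $x_iz_i$ are bounded above and away from zero. For any $C\ge 0$, the set $\{u\ge0:\|Au-b\|\le C,\ g(u)\ge-Ce\}$ has the same recession cone as the feasible set in $u$ [22, Section 8], so it is bounded. Hence $x$ is bounded.

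Let $x^0$ be the initial primal point, and let $\theta\in[0,1]$ be the product of the factors $1-\alpha$ used so far. Linearity and concavity give $h_A(x)=\theta h_A(x^0)$ and $h_g(x)\le\theta h_g(x^0)$. The point $\tilde x=\theta x^0+(1-\theta)\hat x$ therefore satisfies $h_A(\tilde x)=h_A(x)$ and $h_g(\tilde x)\ge h_g(x)$. Since $y_g\ge0$, convexity of $\mathcal L$ gives

$$\langle z,\tilde x\rangle\le f(\tilde x)-f(x)+\langle z,x\rangle+\|\nabla_x\mathcal L\|\,\|\tilde x-x\|. \tag{7}$$

The components of $\tilde x$ are bounded away from zero, so $z$ is bounded. Then $y$ is bounded too, by the bound on $\nabla_x\mathcal L$ and the rank of $A$.

The iterates thus lie in a compact subset of $W$. If the residual stayed above the tolerance, $\phi$ and the accepted stepsizes would be bounded away from zero. Then $\Phi\to-\infty$, which is impossible.

(ii) Given $F(w)$, put $r=\nabla_u\mathcal L$, $\xi=XZe$ and $\zeta=h_g(x)$. On the affine set fixed by $h_A(x)$, the vector $u$ is a stationary point of the strictly convex function

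$$f(u)-\langle r,u\rangle-\sum_i\xi_{u,i}\log u_i-\sum_j\xi_{v,j}\log(g_j(u)-\zeta_j).$$

This determines $u$, and then $v$, $z$ and $y$.

(iii) For each $\rho>0$ the logarithmic barrier function has a minimizer on the bounded feasible set, and this gives $w(\rho)\in W$. The curve is continuous by (ii) and the implicit function theorem. Inequality (7), with $\tilde x=\hat x$, bounds its multipliers for $\rho\le1$. □

### 5.2 Stepsize switches

**Algorithm 2** Switching PDIP algorithm

Choose $w\in W$ and set $\mu:=1$. Let $\nu$ run through $1;\ 1,2;\ 1,2,3;\dots$ For each value, with $q=\nu!$, do the following.

1. *Safe mode.* Set $\mu:=\min\{\mu/2,\bar\mu_\nu\}$. Take Armijo steps until $\|F(w;\mu)\|\le\mu^{3\nu}$.
2. *Fast mode.* Run the cycle of level $\nu$ at $\mu$. If a step would leave $W$ or be longer than $\mu^{1/(2q)}$, do not take it, and pass to the next $\nu$.
3. Set $\mu:=\mu^{7/6}$. If $\|F(w;\mu)\|\le\mu$, return to Step 2. Otherwise pass to the next $\nu$.

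**Theorem 2** *Let (CP) satisfy (A1), (A3). From any point of $W$, Algorithm 2 switches finitely often, and its iterates converge to a KKT point $w^*$. There is $\gamma>1$ such that*

$$\|w^{(k)}-w^*\|\le\exp(-\gamma^k)\qquad\text{for all large }k.$$

**Proof:** Every safe mode terminates, by Lemma 5(i). Suppose there are infinitely many switches. Then $\mu\to0$, and a fixed level $\nu\ge\nu^*$ is entered at arbitrarily small $\mu$.

Consider the end of such a safe mode. Lemma 1(iii) supplies an interior point that has the same value of $F$ as $w$ and lies within $\mu^{3\nu-\beta}\le\mu^{2\nu}$ of $w(\mu)$. That point belongs to $W$, so by Lemma 5(ii) it is $w$. Lemma 4 and Theorem 1 now apply. The cycle stays in $W$ and ends within $\mu^{5\nu}\le(\mu^+)^{2\nu}$ of $w(\mu^+)$.

Since the path is bounded, Lemma 1(i) shows that all points of the cycle are within $O(\mu^{1/q_0})$ of the limit of the path. As $q\ge q_0$, the steps are shorter than $\mu^{1/(2q)}$ when $\mu$ is small. The test in Step 3 holds by Lemma 1(ii). The same argument applies to every later cycle, so no further switch occurs. This is a contradiction.

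Hence the algorithm eventually stays in fast mode at some level $\nu$. Let $\mu_l$ be the parameter of the $l$th cycle in this final mode, so that $\mu_{l+1}=\mu_l^{7/6}$. By the test in Step 2, the steps from cycle $l$ onwards have total length $O(\mu_l^{1/(2q)})$. The iterates therefore converge at the stated rate, for any $1<\gamma<(7/6)^{1/T_\nu}$. The test in Step 3 gives $F(w^*)=0$, and $x^*,z^*\ge0$. □

## 6 Local convergence

We return to the nonconvex problem (NLP). Near the end of a central path, no tests are needed at all.

Fix any nondecreasing unbounded function $\omega\ge1$. Set $\nu_0=1$, $\mu_0=\bar\mu_1$ and $\mu_{l+1}=\mu_l^{7/6}$. For $l\ge1$ set $\nu_l=\nu_{l-1}+1$ if

$$\mu_l\le\bar\mu_{\nu_{l-1}+1}\qquad\text{and}\qquad 10\,T_{\nu_{l-1}+1}\le\omega(l),$$

and $\nu_l=\nu_{l-1}$ otherwise. Then $\nu_l\to\infty$.

Concatenate the cycles of level $\nu_l$ at $\mu_l$ for $l=0,1,\dots$ This gives a sequence $(\rho^{(k)},\alpha^{(k)})$ with $\rho^{(k)}$ nonincreasing and $\alpha^{(k)}\ge1$. It depends only on $\omega$.

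**Theorem 3 (One schedule for all analytic programs)** *Let (A1), (A2) hold, and let $x^*=\lim_{\rho\to0}x(\rho)$. There is $l_0$ with the following property. If the iteration*

$$w^{(k+1)}=w^{(k)}+\alpha^{(k)}\delta w(w^{(k)};\rho^{(k)})$$

*is started at the beginning of a cycle $l\ge l_0$, within $\mu_l^{2\nu_l}$ of $w(\mu_l)$, then all iterates are defined and interior, and*

$$\|F(w^{(k)})\|+\|x^{(k)}-x^*\|\le\exp\big(-e^{k/\omega(k)}\big)\qquad\text{for all large }k.$$

*If the multipliers on the path are bounded, the same bound holds for $\|w^{(k)}-w^*\|$, where $w^*=\lim_{\rho\to0} w(\rho)$ is a KKT point.*

For example, $\omega(k)=\log(k+3)$ gives R-superlinear convergence.

**Proof:** The limits exist by Lemma 1(i). Choose $l_0$ so that $\nu_{l_0}\ge\nu^*$ and $\mu_{l_0}\le\mu^*$. By Lemma 4 and Theorem 1, cycle $l$ ends within $\mu_l^{5\nu_l}$ of $w(\mu_{l+1})$. Since $\nu_{l+1}\le2\nu_l$, this distance is at most $\mu_{l+1}^{2\nu_{l+1}}$. So Theorem 1 applies to all later cycles.

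An iterate $w^{(k)}$ of cycle $l$ is within $\mu_l^{2\nu_l}$ of $w(\rho^{(k)})$, where $\mu_l^{7/6}\le\rho^{(k)}\le\mu_l$. By Lemma 1, each error in the statement is $O(\mu_l^{1/q_0})$. The double logarithm of the reciprocal of this bound is $l\log\frac76-O(1)$, which exceeds $(l+1)/10$ for large $l$. Finally, for large $l$,

$$k\le(l+1)T_{\nu_l}\le(l+1)\,\omega(l)/10\le(l+1)\,\omega(k)/10.\qquad □$$

The schedule contains arbitrarily long steps. This cannot be avoided, even by a rule that knows the problem.

**Proposition 1** *Given $\bar\alpha>0$, let $r>\bar\alpha+1$ be an integer, and consider minimizing $x^r/r$ over $x\ge0$. Every interior Newton sequence with barrier parameters $\rho^{(k)}\ge0$ and primal stepsizes in $[0,\bar\alpha]$ satisfies*

$$x^{(k)}\ge\Big(1-\frac{\bar\alpha}{r-1}\Big)^kx^{(0)} .$$

**Proof:** Eliminating $\delta z$ from the Newton system gives

$$\delta x=\frac{\rho-x^r}{(r-1)x^{r-1}+z}\ge-\frac{x}{r-1}.\qquad □$$

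This problem satisfies (A1), (A2), with $x(\rho)=\rho^{1/r}$.

## 7 A uniform bound for semidefinite programs

In Theorems 2 and 3, fast convergence begins at a point that depends on the problem. For semidefinite programs this dependence can be removed. Bounds that are independent of some or all of the data are known for interior point methods in linear programming [26, 1]. In fixed dimension, a doubly logarithmic dependence on the accuracy is known for algebraic algorithms [21].

Let $\mathcal V$ be a subspace of the symmetric $n\times n$ matrices. We work with pairs $w=(X,S)$ in a translate of $\mathcal V\times\mathcal V^\perp$, and now call a pair *interior* if $X,S\succ0$. We assume that an interior pair exists. The central path, defined by $X(\rho)S(\rho)=\rho I$, then exists and is real analytic for all $\rho>0$.

We use the standard direction of [13]:

$$\delta X+\operatorname{sym}(X\,\delta S\,S^{-1})=\rho S^{-1}-X,\qquad(\delta X,\delta S)\in\mathcal V\times\mathcal V^\perp,$$

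where $\operatorname{sym}B=(B+B^T)/2$. Proximity is measured by $d(w;\rho)=\|\rho^{-1}X^{1/2}SX^{1/2}-I\|_F$.

Both are invariant under $(X,S,\rho)\mapsto(PXP^T,\ \lambda P^{-T}SP^{-1},\ \lambda\rho)$. Taking $P=X(\mu)^{-1/2}$ and $\lambda=1/\mu$ moves $w(\mu)$ to $(I,I)$ and $\mu$ to $1$. We call this the *frame at $\mu$*, and write $\|\cdot\|_\mu$ for the Frobenius norm in it.

### 7.1 Properties of the central path

**Lemma 6** *Let $w$ be a feasible pair and $\sigma=\|w-w(\mu)\|_\mu$.*

*(i) If $\sigma\le\frac1{10}$, then $d(w;\mu)\le2\sigma$ and $\|w+\delta w(w;\mu)-w(\mu)\|_\mu\le\sigma^2$.*

*(ii) If $w$ is interior and $d(w;\mu)\le\frac1{20}$, then $\sigma\le2d(w;\mu)$.*

*(iii) For $\rho>0$ we have $\|w(\rho)\|_\mu\le n(1+\rho/\mu)$. For $\rho\le\mu$ we have $\|\cdot\|_\rho\le(2n\mu/\rho)\|\cdot\|_\mu$ and $\|\cdot\|_\mu\le2n\|\cdot\|_\rho$.*

**Proof:** Work in the frame at $\mu$, and write $w=(I+U,I+V)$. Then $\langle U,V\rangle=0$.

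(i) We have $d\le\|XS-I\|_F\le\sigma+\sigma^2$. The errors $U^+,V^+$ after a unit step satisfy

$$U^++\operatorname{sym}(XV^+S^{-1})=\operatorname{sym}(UVS^{-1}).$$

Moreover $\|XV^+S^{-1}-V^+\|_F\le\frac29\|V^+\|_F$ and $\langle U^+,V^+\rangle=0$. Hence $\frac79\|(U^+,V^+)\|\le\frac59\sigma^2$.

(ii) Put $E=X^{1/2}SX^{1/2}-I$ and $\tau=\|X^{1/2}-X^{-1/2}\|_F$. The identity $\langle U,V\rangle=0$ reads $\tau^2=\langle I-X^{-1},E\rangle$. The eigenvalues of $X^{\pm1/2}$ are at most $1+\tau$, so $\tau^2\le d\,\tau(1+\tau)$. Therefore $\|U\|_F\le\tau(1+\tau)\le d/(1-d)^2$. By symmetry the same bound holds for $V$.

(iii) Orthogonality gives $\operatorname{tr}X(\rho)+\operatorname{tr}S(\rho)=n(1+\rho)$ in this frame, which proves the first claim. Since $X(\rho)^{-1}=S(\rho)/\rho$, for $\rho\le1$ both matrices have their eigenvalues in $[\rho/(2n),2n]$. This proves the norm comparisons. □

Lemma 6 also justifies *short steps*. From $d(w;\mu)\le\frac1{20}$, two unit steps give $d(w;\mu)\le2\cdot10^{-4}$. Then $d(w;\mu')\le\frac1{20}$ for every $\mu'$ between $(1-\frac1{25\sqrt n})\mu$ and $\mu$.

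The next lemma is a Bernstein inequality of the kind studied in [23].

**Lemma 7** *For each $D$ there is $K_D$ with the following property. If $\varphi$ is holomorphic on $\frac12<|t|<2$, and $P(t,\varphi(t))=0$ for a nonzero polynomial $P$ of degree at most $D$, then*

$$\max_{|t|=1}|\varphi(t)|\le K_D\sup_{t\in(1/2,\,2)}|\varphi(t)| .$$

**Proof:** Otherwise there are such functions $\varphi_k$, bounded by $1$ on the real interval, whose maxima on the unit circle tend to infinity. After normalizing and passing to a subsequence, their polynomials $P_k$ converge to some $P\ne0$.

Choose two circles about $0$ in the annulus, one on each side of the unit circle, on which the leading coefficient of $P$ in its second variable does not vanish. For some $B>1$ we then have $P(t,\zeta)\ne0$ whenever $t$ is on these circles and $|\zeta|=B$. The same holds for $P_k$ when $k$ is large.

So $|\varphi_k|\ne B$ on the circles. Each circle meets the real interval, and therefore $|\varphi_k|<B$ on both. This contradicts the maximum principle. □

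We now cut the path at the moduli of its complex singularities. The same device underlies the complex cells of [5].

**Lemma 8** *There are constants $q,\kappa,\vartheta_0,J$, depending only on $n$, with the following property. For every problem there is a set $\Sigma$ of at most $J$ real numbers such that, if $\vartheta\le\vartheta_0$ and*

$$\operatorname{dist}(\log\mu,\Sigma)\ge6q\log(1/\vartheta),$$

*then the cycle $(\mu,\vartheta,q,\kappa)$ satisfies (1), (H1), (H2) in the norm $\|\cdot\|_\mu$.*

**Proof:** The graph of an entry $\varphi(\rho)$ of the path is defined by a first order formula in which the data are parameters. By Tarski's quantifier elimination, it is described by sign conditions on finitely many polynomials of degree at most some $D=D(n)$. The graph has empty interior and $\varphi$ is analytic. So $P(\rho,\varphi(\rho))\equiv0$ for some irreducible $P$ of degree at most $D$.

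Collect the nonzero complex roots of the leading coefficients and discriminants of these polynomials, over all entries. Let $\Sigma$ consist of the logarithms of their moduli. Its size is bounded in terms of $n$. Put $q=D!$ and $\kappa=6q$.

Under the distance condition, no such root has the form $\mu t^q$ with $\vartheta^6<|t|<\vartheta^{-6}$. One circuit around $\rho=0$ permutes at most $D$ branches of each entry, so $q$ circuits restore them. Thus $c(t)=w(\mu t^q)$ is single valued and holomorphic on this annulus.

In the frame at $\mu$ the path is again the central path of a problem of order $n$. Its entries therefore satisfy polynomial equations of degree at most $qD$ in $(t,\varphi)$. Lemma 6(iii) bounds them on the positive axis. Lemma 7, after rescaling $t$, gives a constant $C_n$ with

$$\|c(t)\|_\mu\le C_n(1+|t|^q)\qquad\text{for }|t|=\vartheta^{\pm5}.$$

Cauchy's estimates give $\|b_N\|_\mu\le2C_n\vartheta^{5|N|-5q}$. Take $\vartheta_0=\min\{1/(2C_n),\,1/(120\kappa n)\}$. Then (1) and (H1) hold.

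For $\rho\in[\mu\vartheta^q,\mu]$, Lemma 6(i) and (iii) give the quadratic estimate in $\|\cdot\|_\mu$ with constant $8n^3\vartheta^{-2q}\le\Lambda$, on a ball of radius $\vartheta^q/(20n)\ge1/\Lambda$. This is (H2). □

### 7.2 Iteration bound

Put $\vartheta_i=\vartheta_0^{2^i}$. A cycle that fails is discarded, as in the watchdog technique [6].

**Algorithm 3** Switching algorithm for semidefinite programs

Start from a feasible interior pair with $d(w;\mu_0)\le\frac1{20}$. Set $\mu:=\mu_0$ and $i:=0$. While $\mu>\epsilon\mu_0$, make one of the following *passes*.

1. If $i=0$: reduce $\mu$ to $\mu\vartheta_0^q$ by short steps, take unit steps until $d(w;\mu)\le\vartheta_1^{3\kappa}$, and set $i:=1$.
2. If $i\ge1$: try the cycle $(\mu,\vartheta_i,q,\kappa)$. If it stays interior and ends with $d(w;\mu^+)\le\vartheta_i^{3\kappa}$, set $\mu:=\mu^+$, take two unit steps, and set $i:=i+1$. Otherwise discard it and set $i:=i-1$.

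**Theorem 4 (Uniform doubly logarithmic bound)** *For each $n$ there is $C(n)$ such that, for every strictly feasible primal-dual pair of semidefinite programs of order $n$ and every $\epsilon\in(0,1)$, Algorithm 3 solves at most*

$$C(n)\log\big(2+\log(1/\epsilon)\big)$$

*Newton systems, including those of discarded cycles. It returns a feasible interior pair with $\langle X,S\rangle\le2n\epsilon\mu_0$.*

**Proof:** By Lemma 6, two unit steps turn $d\le\delta\le\frac1{20}$ into $d\le32\delta^4\le\delta^2$. Hence $d(w;\mu)\le\vartheta_i^{3\kappa}$ at the start of every pass with $i\ge1$, and $d(w;\mu)\le\frac1{20}$ after every pass. This gives the bound on $\langle X,S\rangle$. The cost of a pass is bounded in terms of $n$, so it remains to count the passes.

Add $\log\mu_0$ to $\Sigma$. Write $\Delta=\operatorname{dist}(\log\mu,\Sigma)$ and $\lambda=q\log(1/\vartheta_i)\ge1$. A successful pass lowers $\log\mu$ by $\lambda$ and doubles $\lambda$. A failed pass leaves $\mu$ unchanged and halves $\lambda$.

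A pass succeeds whenever $\Delta\ge6\lambda$. For $i=0$ this is automatic. For $i\ge1$, Lemma 6(ii) puts the starting point within $2\vartheta_i^{3\kappa}\le\Lambda^{-2}$ of $w(\mu)$. Lemma 8 and Theorem 1 then apply, and Lemma 6 gives

$$d(w;\mu^+)\le4n\vartheta_i^{5\kappa-q}\le\vartheta_i^{3\kappa}$$

at the end of the cycle.

We claim that $\Delta\le12\lambda$ at the start of every pass. Initially $\Delta=0$. A failure implies $\Delta<6\lambda=12(\lambda/2)$. After a success the new distance is at most $\Delta+\lambda\le12(2\lambda)$. This proves the claim, so every success lowers $\log\mu$ by at least $\max\{1,\Delta/12\}$.

While the algorithm runs, $\Delta<\log(1/\epsilon)$, because $\log\mu_0\in\Sigma$. For $j\ge0$, the values of $\log\mu$ with $2^j\le\Delta<2^{j+1}$ are covered by $2|\Sigma|$ intervals of length $2^j$. At most $13$ successful passes start in each of them. At most $3|\Sigma|$ successful passes start with $\Delta<1$.

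The number of successes is therefore $O(|\Sigma|\log(2+\log(1/\epsilon)))$. There are no more failures than successes, since $i$ starts at $0$ and never becomes negative. □

## 8 Conclusions

A stepsize strategy can make the unmodified primal-dual Newton iteration extrapolate its own central path to any order. For analytic programs with a nonsingular, primally bounded central path, this gives local R-superlinear convergence with no regularity assumption at the limit. For the convex programs of Section 5, a switch to a line search makes the convergence global. For strictly feasible semidefinite programs of a given order, started near the path, it gives a doubly logarithmic iteration bound that is uniform in the data.

The rates are R-rates, and most steps of a cycle move very little. Theorem 1 works with errors as small as $\eta^{3^p}$, and we have no useful estimate of $C(n)$. Whether much shorter cycles can achieve the same in moderate precision remains open.
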